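# OPTIMAL PREDICTION FOR PREFETCHING UNDER WORST-CASE PREEMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefetcher loads pages while the user is idle, and it must stop when the next request arrives. The worst-case analysis of Krishnan and Vitter [*SIAM J. Comput.*, 27 (1998), pp. 1617–1636] assumes that there is always time to load $k$ pages. We ask how much harder prediction becomes when an adversary chooses both the requested page and the number of prefetches completed before the request. The order of the prefetches then matters, and page frequencies no longer suffice to choose it.

We show that preemption costs only a constant factor. On every sequence of $n$ requests, our randomized prefetcher incurs at most $O(\sqrt{kn})$ more faults in expectation than the best fixed order, however many pages there are. This is optimal even without preemption. Known methods give $O(\sqrt{kn\log\alpha})$ for $\alpha$ pages, or $O(k\sqrt n)$. More strongly, we determine the optimal excess, up to a constant factor, for *every individual sequence of preemption times*. One prefetcher attains all of these bounds without advance information, and the lower bounds hold even if all preemption times are announced beforehand. The prefetcher extends to finite state opponents and runs in $O(k\log^3k)$ expected amortized time per request.

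**Key words.** prefetching, preemption, finite state prefetchers, fault rate, regret, online ranking

**AMS subject classifications.** 68W27, 68Q32, 68W20, 68P20

## 1. Introduction

The time available for prefetching is set by the user. A long pause may let the system fill its cache, while a short one leaves time for a single page. A prefetcher therefore has to issue a list of pages without knowing how much of the list will be loaded.

Krishnan and Vitter [15] studied *pure prefetching*, in which $k$ pages are loaded before every request. Their core algorithm samples pages without replacement according to boosted frequency counts. Combined with Lempel–Ziv parsing, it asymptotically matches every finite state prefetcher on every sequence. They point out that real requests can preempt prefetches, a situation examined experimentally in [6], but their analysis excludes it.

Sampling without replacement already produces a list, so one might hope to truncate that list when the request arrives. This fails. A moderately popular page that is requested after short pauses should precede a very popular page that is requested only after long ones. Any prefetcher that ignores the pauses can incur linearly many unnecessary faults (Appendix A.1). In this paper we find how many extra faults are unavoidable.

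### 1.1. Analysis technique

As in [15], we make no assumption about the source of the requests. We compare an online prefetcher with the best finite state prefetcher for the given sequence. The central case is the one-state opponent, which uses a fixed order. The expected number of extra faults relative to the best such order is the *regret*.

Without preemption, the optimal regret is $\Theta(\sqrt{kn})$ when there are $\alpha\ge2k$ pages [3, 19], and efficient gradient methods are known [4]. Joshi and Sinha [12] give regret bounds against finite state prefetchers. All of these results concern the choice of a *set* of pages.

With preemption, the best order is the solution of an assignment problem, so algorithms for learning permutations apply. The entropic methods of Helmbold and Warmuth [11] and Koolen, Warmuth, and Kivinen [14], analyzed in terms of gains, give regret $O(\sqrt{kn\log\alpha})$. Gradient ascent [21] on the assignment polytope gives $O(k\sqrt n)$. Ailon [2] avoids the logarithm when the loss is the position of the requested item, but in that problem the best order is the frequency order. Adversarial prefix lengths also appear in [1], with a different objective and bandit feedback.

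The logarithm cannot be removed by a general improvement of these methods. If a request may specify either a prefix or a suffix of the list, the regret is $\Omega(\sqrt{kn\log k})$ (Appendix A.2). An optimal algorithm must use the fact that an earlier position is always better.

### 1.2. This paper

Our main contribution is a prefetcher whose regret is *optimal up to an absolute constant for every sequence of preemption times*. Each page learns its own position. Whenever too many pages want the first $y$ positions, all pages are charged a toll for using them. A page's difficulty in choosing among the positions of an interval is controlled by the number of tolls charged in that interval. Tolls are rare and are common to all pages, so most short intervals contain few of them. This makes the costs of successively finer choices a convergent series.

Several ingredients are borrowed. The tolls are related to ascending auctions [7] and to the decrement step of Misra and Gries [18]. The updates are projected gradient steps [21], and arranging learners by scale is a form of chaining [10].

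Section 2 states the model and results. Section 3 describes the core prefetcher $T_1$, and section 4 proves matching upper and lower bounds. Section 5 treats finite state opponents, and section 6 gives a fast implementation.

## 2. Analysis model and main results

Let $A$ be an alphabet of $\alpha\ge2$ pages.

**Definition 1.** An *order* $\pi$ is a finite list of distinct pages. We write $\pi(i)$ for the position of page $i$, with $\pi(i)=\infty$ if $i$ is not listed. At step $t$ the prefetcher chooses an order $\pi_t$. It then sees the *request* $(\sigma_t,k_t)$, consisting of a page $\sigma_t$ and a positive integer $k_t$ called the *window*. The request is a *hit* if $\pi_t(\sigma_t)\le k_t$, and a *fault* otherwise.

The request sequence is arbitrary but does not depend on the prefetcher's random choices. Only pages loaded since the previous request are credited. Thus the model isolates prediction from cache replacement, and pure prefetching is the case in which every $k_t$ equals $k$.

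**Definition 2.** A *finite state prefetcher* (FSP) has a finite set of states, a start state, an order for each state, and a deterministic next-state function that reads the request. We denote by $\mathit{Fault}_B$ the expected number of faults of a prefetcher $B$, divided by $n$. We denote by $\mathit{Fault}_{\mathcal F(s)}$ the minimum of this rate over FSPs with at most $s$ states. The *regret* of $B$ is $n(\mathit{Fault}_B-\mathit{Fault}_{\mathcal F(1)})$.

The next definition measures the difficulty of a window sequence.

**Definition 3.** For $j\ge0$, let $N_j(t)$ be the number of steps $\tau\le t$ with $k_\tau\ge2^j$. Scale $j$ is *active* at time $t$ if $N_j(t)\ge2^j$. The active scales form an initial segment, which grows with $t$. Let $J$ be the largest scale active at time $n$, and put

$$\rho_j=\sqrt{2^jN_j(n)},\qquad \rho=\sum_{j=0}^J\rho_j .$$

**Theorem 1.** *On every request sequence, the regret of $T_1$ is at most $220\rho$. In particular, if all windows are at most $k$, then*

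$$\mathit{Fault}_{T_1}\le \mathit{Fault}_{\mathcal F(1)}+O\big(\sqrt{k/n}\big).$$

*The prefetcher needs no knowledge of $n$, $k$, or $\alpha$.*

**Theorem 2.** *Fix any windows $k_1,\dots,k_n$, and suppose $\alpha\ge2\max_tk_t$. For every online prefetcher, even one that is given these windows in advance, there is a page sequence on which its regret is at least $\rho/112$.*

The implied constants in our theorems are absolute. We have not tried to optimize them.

*Example 1.* Fix $\beta>0$, and suppose that $\Theta(nx^{-\beta})$ of the windows are at least $x$, for $1\le x\le n^{1/\beta}$. For a large alphabet, the optimal regret is $\Theta(\sqrt n)$ if $\beta>1$, $\Theta(\sqrt n\log n)$ if $\beta=1$, and $\Theta(n^{1/(1+\beta)})$ if $\beta<1$.

Theorem 1 also covers partial credit, such as credit for a page whose transfer has begun.

**Corollary 1.** *Suppose step $t$ earns $h_t(\pi_t(\sigma_t))$, where $h_t$ is an arbitrary nonincreasing function with values in $[0,1]$ that vanishes beyond $k$ and is revealed with $\sigma_t$. Then the expected earnings can be kept at least those of the best fixed order minus $O(\sqrt{kn})$.*

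*Proof.* Draw independent windows with $\Pr(k_t\ge x)=h_t(x)$ for $x\geq 1$, and run $T_1$, skipping the update when $k_t=0$. Apply Theorem 1 against the best order for the functions $h_t$, and average over the windows. □

Running $T_1$ at the nodes of a Lempel–Ziv tree gives a universal prefetcher $T$.

**Theorem 3.** *For every $s\ge1$ and every sequence of $n\ge2$ requests with windows at most $k$,*

$$\mathit{Fault}_{T}\le \mathit{Fault}_{\mathcal F(s)}+O\left(\sqrt{\frac{(k+\log s)\log(\alpha k)}{\log n}}\right).$$

**Theorem 4.** *Given a bound $k\ge2$ on the windows, $T_1$ and $T$ can be implemented in $O(k\log^3k)$ expected amortized time per request, independent of $\alpha$ and $n$.*

In Theorem 4, real arithmetic, square roots, truncated logarithms, and uniform random numbers have unit cost, and dictionary operations take constant expected time.

## 3. The prefetching algorithm $T_1$

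Each page holds a probability distribution over positions, which we call its *bid*. We first describe the bids and then the way they change.

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$. For each active scale $j$, put

$$a_j=a_j(t)=\sqrt{N_j(t)/2^j}.$$

This parameter equals 1 when the scale becomes active, and it never decreases. For active $j\ge1$, let $b_j$ be the least power of 2 that is at least $2a_{j-1}$.

The *tree of scale $j$* has root $I_j$ and is formed by halving intervals down to depth $\min\{j,2\log_2b_j\}$. The left child of an interval contains its smaller positions. An internal node $v$ at depth $r$ has step size

$$\eta_v=2^{r/2}/b_j<1 .$$

The tree of scale 0 is the single leaf $\{1\}$.

Page $i$ has a *weight* $p_{i,j}\ge0$ for each active scale, with $\sum_jp_{i,j}\le1$. It also has a *counter* $c_{i,v}\in[0,1]$ for each internal node. All weights and counters start at 0.

The bid of page $i$ is the distribution of the following position. Choose scale $j$ with probability $p_{i,j}$, or position $\infty$ with the remaining probability. Walk down the chosen tree, going left at $v$ with probability $c_{i,v}$. Take the smallest position in the leaf that is reached.

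Let $Q_{i,v}(d)$ be the probability that the walk started at $v$ yields a position at most $d$. We write $Q_{i,j}$ when $v=I_j$. For an internal node $v$, put

$$\gamma_{i,v}(d)=Q_{i,\mathrm{left}(v)}(d)-Q_{i,\mathrm{right}(v)}(d).$$

This number lies in $[0,1]$, and it is 0 unless $d\in v$. Finally, put

$$X_i(d)=\sum_jp_{i,j}Q_{i,j}(d),\qquad \Lambda(d)=\sum_iX_i(d).$$

Position $d$ is *overloaded* if $\Lambda(d)>d$. Let $H$ be the last position of the largest active scale. Since $\Lambda$ is constant from $H$ on, the smallest overloaded position, if there is one, is at most $H$.

**Lemma 1.** *If no position is overloaded, one can draw an order $\pi$ with $\Pr(\pi(i)\le d)\ge X_i(d)$ for all $i$ and $d$.*

*Proof.* We use randomized flow rounding [13]. A real circulation on $m$ arcs can be rounded, in $O(m\log m)$ time, to a random integral circulation in which each arc carries the floor or ceiling of its original flow and keeps its expectation.

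Put $\mu_i(x)=X_i(x)-X_i(x-1)$. Take a node for each page of positive total weight, and nodes $1,\dots,H+1$. Send $X_i(H)$ from node $H+1$ to page $i$. For $x\le H$, send $\mu_i(x)$ from page $i$ to node $x$, and $\Lambda(x)$ from node $x$ to node $x+1$. This is a circulation.

After rounding, each page is assigned at most one position, and page $i$ is assigned $x$ with probability $\mu_i(x)$. At most $\lceil\Lambda(x)\rceil\le x$ pages are assigned positions up to $x$. If we list the pages by assigned position, no page appears later than its assigned position. □

**Definition 4.** A *signal* is a pair $(\varepsilon,d)$ with $\varepsilon=\pm1$. It is a *reward* if $\varepsilon=1$ and a *toll at $d$* if $\varepsilon=-1$. For each signal we draw a fresh $U$, uniform on $(0,1]$, and write $\langle q\rangle=\mathbf 1[U\le q]$. A page $i$ that receives the signal makes the simultaneous updates

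$$c_{i,v}\leftarrow\min\big\{1,\max\{0,\ c_{i,v}+\varepsilon\eta_v\langle\gamma_{i,v}(d)\rangle\}\big\},\tag{1}$$

$$p_{i,j}\leftarrow\max\Big\{0,\ p_{i,j}+\frac{\varepsilon\langle Q_{i,j}(d)\rangle-\lambda}{a_j}\Big\}.\tag{2}$$

Here $\lambda\ge0$ is the least value for which the page's new weights sum to at most 1. For a toll, $\lambda=0$.

The rounding $\langle\cdot\rangle$ serves only to speed up the implementation. At step $t$, algorithm $T_1$ does the following.

1. Draw $\pi_t$ by Lemma 1, and observe $(\sigma_t,k_t)$.
2. Update the active scales and the parameters $a_j$ and $b_j$. If $b_j$ changes, rebuild the tree of scale $j$ and reset all of its counters to 0. Keep the weights.
3. Send the reward $(1,k_t)$ to page $\sigma_t$.
4. While some position is overloaded, send to *all* pages a toll at the smallest overloaded position.

After a tree is rebuilt, every walk ends in its rightmost leaf, and the tree is at least as deep as before. Hence line 2 never increases any $X_i(d)$.

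*Example 2.* If every window is 1, only scale 0 is active. A request adds $1/\sqrt t$ to the weight of its page, up to a maximum of 1. While the total weight exceeds 1, a toll subtracts $1/\sqrt t$ from every weight, down to a minimum of 0.

## 4. One-state case: Optimality of $T_1$

We bound the number of tolls in section 4.1 and use that bound to prove Theorem 1 in section 4.2. Theorem 2 is proved in section 4.3.

### 4.1. Tolls are rare

**Lemma 2.** *If scale $j\ge1$ is active at time $t$, then the expected number of tolls in $I_j$ during steps $1,\dots,t$ is at most $4a_{j-1}(t)^2$. The expected total number of tolls in $n$ steps is at most $10n$. In particular, line 4 terminates almost surely.*

*Proof.* Consider $\Psi_j=a_j\sum_ip_{i,j}$, which is nonnegative and starts at 0. It can increase in two ways.

A reward adds at most 1 to $\Psi_j$, and it adds nothing unless its window is at least $2^j$. Rewards therefore contribute at most $N_j(t)$.

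Line 2 may increase $a_j$. No position is overloaded at that moment, so

$$\sum_ip_{i,j}\le\Lambda(2^{j+1}-1)<2^{j+1}.\tag{3}$$

These increases contribute at most $2^{j+1}(a_j(t)-1)\le2^ja_j(t)^2=N_j(t)$. Hence, on every run,

$$\text{the total decrease of }\Psi_j\text{ during steps }1,\dots,t\text{ is at most }2N_j(t).\tag{4}$$

Since $a_l\ge1$ for an active scale $l$, a toll at $y$ decreases $\Psi_l$ by

$$\sum_i\min\{a_lp_{i,l},\langle Q_{i,l}(y)\rangle\}\ \ge\ \sum_ip_{i,l}\langle Q_{i,l}(y)\rangle .$$

Suppose $y\in I_j$ with $j\ge1$. Given the past, the expected decrease of $\Psi_{j-1}+\Psi_j$ is at least

$$\sum_i\big(p_{i,j-1}+p_{i,j}Q_{i,j}(y)\big)=\Lambda(y)-\Lambda(2^{j-1}-1)>2^{j-1},$$

because $y$ is the smallest overloaded position. Apply this to the first $L$ signals of steps $1,\dots,t$, use (4), and let $L\to\infty$. The expected number of tolls in $I_j$ is at most

$$\frac{2N_{j-1}(t)+2N_j(t)}{2^{j-1}}\le\frac{4N_{j-1}(t)}{2^{j-1}}=4a_{j-1}(t)^2 .$$

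A toll at 1 decreases $\Psi_0$ by more than 1, so there are at most $2n$ such tolls. The expected total is at most $2n+\sum_{j\ge1}8n/2^j=10n$. □

### 4.2. $T_1$ is close to the best order

We use the following form of the standard gradient inequality.

**Lemma 3.** *Let $K$ be a closed convex set, and let $\|z\|^2=\sum_ja_jz_j^2$ with all $a_j>0$. Suppose $|g_j|\le1$ for all $j$. Let $p'$ be the point of $K$ nearest in this norm to $(p_j+g_j/a_j)_j$. Then, for all $u\in K$,*

$$g\cdot(u-p)\le\tfrac12\|u-p\|^2-\tfrac12\|u-p'\|^2+\sum_j|p'_j-p_j|.$$

*Proof.* The optimality condition for $p'$ gives

$$g\cdot(u-p')\le\sum_ja_j(p'_j-p_j)(u_j-p'_j)=\tfrac12\big(\|u-p\|^2-\|u-p'\|^2-\|p-p'\|^2\big).$$

Add $g\cdot(p'-p)\le\sum_j|p'_j-p_j|$. □

Update (2) is such a projection, with $K=\{p\ge0:\sum_jp_j\le1\}$. So is update (1), with $K=[0,1]$ and coefficient $1/\eta_v$.

Fix the request sequence and an order $\pi$. Let $u_{i,j}=\mathbf 1[\pi(i)\in I_j]$, and define

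$$Y_i(d)=\sum_{j\text{ active}}u_{i,j}Q_{i,j}(d),\qquad Z_i(d)=\sum_{j\text{ active}}u_{i,j}\mathbf 1[\pi(i)\le d].$$

Thus $Y_i$ takes its scale from $\pi$ and its position within that scale from the counters, while $Z_i$ takes both from $\pi$. We compare $X$ with $Y$, and then $Y$ with $Z$.

The symbol $\sum^*$ denotes a sum over all signals $(\varepsilon,d)$ and all pages $i$ that receive them. Each term is evaluated just before its signal.

The number of signals has finite mean by Lemma 2. Each signal is determined before its $U$ is drawn, and only pages that are requested or listed in $\pi$ contribute to the sums below. By optional stopping, we may therefore replace a factor $\langle q\rangle$ by $q$ in these sums without changing their expectations.

**Lemma 4.** $\ \mathbf E\sum^*\varepsilon\,(Y_i(d)-X_i(d))\le\frac{11}2\rho$.

*Proof.* Apply Lemma 3 with $g_j=\varepsilon\langle Q_{i,j}(d)\rangle$, and sum over signals and pages. The left side has the required expectation.

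The squared terms on the right are decrements of

$$W=\tfrac12\sum_i\sum_{j\text{ active}}a_j(u_{i,j}-p_{i,j})^2 .$$

Since $W$ starts at 0 and is nonnegative, their sum is at most the total increase of $W$ in line 2. Regard activation as raising $a_j$ from 0 to 1. By (3), during line 2 we have

$$\sum_i(u_{i,j}-p_{i,j})^2\le\sum_iu_{i,j}+\sum_ip_{i,j}\le3\cdot2^j .$$

The total increase is therefore at most $\frac32\sum_j2^ja_j(n)=\frac32\rho$.

The remaining terms are the total movement of the weights. A weight of scale $j$ rises only at a reward with $k_t\ge2^j$, and then by at most $\sqrt{2^j/N_j(t)}$. These rewards have distinct values of $N_j(t)$, so the total rise at scale $j$ is at most $2\rho_j$. Weights start at 0, so the total fall is no greater than the total rise. The movement is at most $4\rho$. □

**Lemma 5.** $\ \mathbf E\sum^*\varepsilon\,(Z_i(d)-Y_i(d))\le208\rho$.

*Proof.* Scale 0 contributes nothing. Fix $j\ge1$. An *epoch* is a maximal period during which scale $j$ is active and $b_j$ has a constant value $b$. The steps at which epochs begin depend only on the windows.

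Fix an epoch. Let $m_v$ be the number of its tolls that lie in the interval $v$, and let $M=m_{I_j}$. By Lemma 2 and the choice of $b_j$,

$$\mathbf EM\le b^2.\tag{5}$$

Consider a page $i$ with $\pi(i)=x\in I_j$. Let $w$ be the leaf containing $x$. For each internal node $v$ containing $x$, let $e_v=1$ if $x$ lies in the left child of $v$, and let $e_v=0$ otherwise. Telescoping along the path to $w$ gives

$$\mathbf 1[x\le d]-Q_{i,j}(d)=\big(\mathbf 1[x\le d]-\mathbf 1[\min w\le d]\big)+\sum_{\text{internal }v\ni x}\gamma_{i,v}(d)(e_v-c_{i,v}).\tag{6}$$

Multiply (6) by $\varepsilon$ and sum over the signals that page $i$ receives in the epoch.

The first term is positive only for a toll with $\min w\le d<x$. It contributes at most $m_w$, and it contributes nothing if $w$ is a single position.

Now consider an internal node $v$. Its counter falls only at tolls in $v$, so its total fall is at most $\eta_vm_v$. Its total rise exceeds its total fall by at most 1, *however many rewards the page receives*. By Lemma 3,

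$$\sum\varepsilon\langle\gamma_{i,v}(d)\rangle(e_v-c_{i,v})\le\frac1{2\eta_v}+1+2\eta_vm_v\le\frac3{2\eta_v}+2\eta_vm_v.\tag{7}$$

Next we sum over pages. The order $\pi$ puts at most $2^{j-r}$ pages into a node of depth $r$, and the numbers $m_v$ at that depth sum to $M$. The bounds (7) at depth $r$ therefore total at most

$$2^j\cdot\frac{3b}{2\cdot2^{r/2}}+2^{j-r}\cdot\frac{2\cdot2^{r/2}}{b}M=2^{j-r/2}\Big(\frac{3b}2+\frac{2M}b\Big).$$

If the leaves are not single positions, they have size $2^j/b^2$, and they contribute at most $2^jM/b^2$. Using (5) and $\sum_{r\ge0}2^{-r/2}=2+\sqrt2$, we find that the expected contribution of the epoch is at most

$$\tfrac72(2+\sqrt2)\,2^jb+2^j\le13\cdot2^jb .$$

The values of $b$ in different epochs are distinct powers of 2, each less than $4a_{j-1}(n)$. Their sum is less than $8a_{j-1}(n)$. Scale $j$ thus contributes at most $104\cdot2^ja_{j-1}(n)=208\rho_{j-1}$. □

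*Proof of Theorem 1.* Lemmas 4 and 5 give

$$\mathbf E\sum\nolimits^*\varepsilon\,(Z_i(d)-X_i(d))\le214\rho .$$

A toll at $y$ contributes $\Lambda(y)-\sum_iZ_i(y)$ to this sum. This is positive, because $y$ is overloaded and $\pi$ has at most $y$ pages in its first $y$ positions. Discarding the tolls, we obtain

$$\mathbf E\sum_{t=1}^n\big(Z_{\sigma_t}(k_t)-X_{\sigma_t}(k_t)\big)\le214\rho,\tag{8}$$

where each term is evaluated just before line 3. Line 2 does not increase $X$. By Lemma 1, the expected number of hits of $T_1$ is therefore at least $\mathbf E\sum_tX_{\sigma_t}(k_t)$.

The $Z$ terms in (8) count all hits of $\pi$ except those at scales that are inactive at the time. A hit at scale $j$ requires $k_t\ge2^j$. So fewer than $2^j$ hits are omitted for each $j\le J$, and at most $N_{J+1}(n)<2^{J+1}$ are omitted for all larger scales together. The number omitted is less than $2^{J+2}\le4\rho_J$. The regret is thus at most $218\rho$.

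If all windows are at most $k$, then $2^J\le k$, and $\rho\le(2+\sqrt2)\sqrt{kn}$. □

### 4.3. The bound is tight for every window sequence

*Proof of Theorem 2.* Number the pages $1,2,\dots$, and draw the $\sigma_t$ independently, with $\sigma_t$ uniform on $\{1,\dots,2k_t\}$. Any online prefetcher has at most $n/2$ hits in expectation.

Let $\pi$ put in position $x$ whichever of pages $2x-1$ and $2x$ is requested more often. Every request for either page has window at least $x$. If $D_x$ is the difference between their frequencies, then $\pi$ has exactly $n/2+\frac12\sum_x|D_x|$ hits.

The variable $D_x$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Hence

$$\mathbf ED_x^2=V_x:=\sum_{t:\,k_t\ge x}\frac1{k_t},\qquad \mathbf ED_x^4\le V_x+3V_x^2 .$$

Hölder's inequality gives $\mathbf ED_x^2\le(\mathbf E|D_x|)^{2/3}(\mathbf ED_x^4)^{1/3}$, so

$$\mathbf E|D_x|\ge\frac{V_x}{\sqrt{1+3V_x}}\ge\frac12\min\{V_x,\sqrt{V_x}\}.$$

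Let $n_j$ be the number of windows in $I_j$. There are at least $2^{j-1}$ integers $x$ in $(2^{j-1},2^j]$, and each has $V_x\ge n_j/2^{j+1}$. The expected regret is therefore at least $\rho'/16$, where

$$\rho'=\sum_{j\ge0}\min\{n_j,\sqrt{2^jn_j}\}.$$

It remains to show that $\rho\le7\rho'$. Call $l$ *large* if $n_l\ge2^l$. Every large $l$ is at most $J$. Let $S$ be the sum of $n_l$ over the other indices, so that

$$\rho'=S+\sum_{l\text{ large}}\sqrt{2^ln_l}.$$

We have $2^J\le\rho'$. This is immediate if $J$ is large, and otherwise $S\ge N_J(n)\ge2^J$. Since $N_j(n)\le S+\sum_{\text{large }l\ge j}n_l$, it follows that

$$\rho\le\sum_{j\le J}\sqrt{2^jS}+\sum_{l\text{ large}}\ \sum_{j\le l}\sqrt{2^jn_l}\le(2+\sqrt2)\big(\sqrt{2^JS}+\rho'\big)\le7\rho' .$$

Some page sequence attains at least the expected regret, which is at least $\rho/112$. □

## 5. Generalizing $T_1$ to get $T$

We prove Theorem 3 by the incremental parsing method of [9, 17], which is also used in [15]. We parse whole requests, since the state of an FSP may be reflected in the windows as well as in the pages.

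The Lempel–Ziv rule [22] divides the sequence into phrases, each the shortest nonempty string that is not an earlier phrase. The last phrase may be incomplete. Let $C$ be the number of phrases. The *context* of a request is the part of its phrase that precedes it. A context is either empty or an earlier phrase, so there are at most $C$ contexts. Prefetcher $T$ keeps a separate copy of $T_1$ for each context.

*Proof of Theorem 3.* Let $L^*$ be the least number of faults achievable with one fixed order per context. Suppose context $z$ occurs $n_z$ times. By Theorem 1 and the Cauchy–Schwarz inequality,

$$n\,\mathit{Fault}_T\le L^*+O\Big(\sum_z\sqrt{kn_z}\Big)\le L^*+O(\sqrt{kCn}).\tag{9}$$

Let $F$ be an FSP with at most $s$ states. For the analysis only, consider the following rule. At the start of each phrase, launch one copy of $F$ from each of its states, and choose among their orders by exponential weights with parameter $\eta$. On a phrase of length $\ell$, the expected number of faults exceeds that of the best copy by at most $(\ln s)/\eta+\eta\ell/8$ [5, Theorem 2.2]. One of the copies agrees with the actual run of $F$.

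The distribution used by this rule depends only on the context, so its expected number of faults is at least $L^*$. Summing over phrases and optimizing $\eta$ gives

$$L^*\le n\,\mathit{Fault}_F+\sqrt{Cn(\ln s)/2}.\tag{10}$$

The complete phrases are distinct strings over $\alpha k$ symbols, and fewer than $(\alpha k)^\ell$ strings have length less than $\ell$. Hence $C\log C=O(n\log(\alpha k))$. Considering $C\le\sqrt n$ and $C>\sqrt n$ separately gives $C=O(n\log(\alpha k)/\log n)$. Substitute this into (9) and (10). □

## 6. Fast prediction

In this section we prove Theorem 4. It suffices to treat $T_1$, since each request of $T$ goes to one copy. There are two obstacles: a toll is sent to every page, and the network of Lemma 1 may contain many pages. Note that $H<2k$ and that there are $O(\log k)$ scales. Pages that have never been requested are not stored.

*Counting changes.* An *edit* of a page is a signal that changes its weights or counters, or a rebuild at a scale where it has a nonzero weight or counter. There are $O(n\log k)$ edits in all, for the following reasons.

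- There are $n$ rewards.
- A toll that changes a weight of scale $j$ either removes 1 from $\Psi_j$ or sets the weight to 0. The first happens at most $2n$ times by (4), and the second at most once per reward.
- A toll that changes a counter lowers $\lceil c_{i,v}/\eta_v\rceil$ by 1. A reward raises at most $\log_2k$ of these integers, each by at most 1.
- A rebuild of scale $j$ at time $t$ edits at most $N_j(t)\le2^jb_j^2$ pages. The successive values of $b_j$ are distinct powers of 2 below $4a_{j-1}(n)$, so these bounds sum to $O(n)$ for each scale.

*Charging tolls.* For each $y\in I_j$, keep a list of the pages with $p_{i,j}>0$, keyed by $Q_{i,j}(y)$. For each internal node $v$ and each $y\in v$, keep a list of the pages with $c_{i,v}>0$, keyed by $\gamma_{i,v}(y)$. Omit zero keys, and create lists on demand.

A toll at $y\in I_j$ changes exactly the entries with key at least $U$ in $O(\log k)$ lists. These are the lists for $y$, together with the weight list for the last position of each smaller scale.

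Divide each list into buckets according to $\lfloor\log_2(1/\text{key})\rfloor$. Scan the buckets from the largest keys down to the bucket whose range contains $U$. The expected number of buckets scanned is $O(1)$, and an entry is scanned with at most twice the probability that it changes.

After an edit, the page's $O(k\log k)$ keys and its contribution to $\Lambda$ are recomputed in $O(k\log k)$ time. Finding the smallest overloaded position takes $O(k)$ time. By Lemma 2, maintaining the bids takes $O(nk\log^2k)$ expected time in all.

*Grouping pages.* Call $X_i(H)$ the *mass* of page $i$. At the end of a step, the total mass is less than $2k$. We keep the pages of positive mass in $8k$ bins, each of mass at most 1. Half of the bins are reserved for single pages of mass greater than $1/2$, and the other half are shared.

At the end of each step, remove all edited pages from their bins and reinsert those of positive mass. There is always room: fewer than $4k$ pages have mass greater than $1/2$, and some shared bin has mass less than $1/2$.

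Put $\mu_B(x)=\sum_{i\in B}\mu_i(x)$ for a bin $B$. We apply the rounding of Lemma 1 to bins in place of pages. If $B$ is assigned position $x$, we replace it by its page $i$ with probability $\mu_i(x)/\mu_B(x)$. The resulting pages are distinct and have the required marginals.

For these draws we use the generator of Matias, Vitter, and Ni [16], which supports weight updates and sampling proportional to weight in constant expected amortized time. With one generator for each pair $(B,x)$, moving a page costs $O(k)$.

*Drawing the order.* The bipartite graph with edge weights $\mu_B(x)$ has $O(k)$ vertices, but it may be dense. We sparsify it, in the manner of [8]. Build a balanced binary tree over the bins, and let each leaf store the edges of its bin. Each internal node stores a forest, obtained from the union of its children's graphs by canceling cycles.

To cancel a cycle, alternately add and subtract a common amount along it until some edge weight reaches 0. If the amounts possible in the two directions are $\delta$ and $\delta'$, choose the first direction with probability $\delta'/(\delta+\delta')$. This preserves the total weight at every vertex and the expectation of every edge. With dynamic trees [20], inserting the edges one at a time and canceling cycles as they form takes $O(\log k)$ amortized time per edge, as in [13, section 4].

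Each node has $O(k)$ input edges. Recomputing the ancestors of a changed bin therefore takes $O(k\log^2k)$ time.

The bids and bins do not depend on the randomness used for sampling. Conditional on their history, induction up the tree shows that the root forest has expected edge weights $\mu_B(x)$, and that it has exactly the right total at each bin and each position. We may thus use it in Lemma 1, where the rounding now takes $O(k\log k)$ time.

Each of the $O(n\log k)$ edits costs $O(k\log^2k)$, and initialization costs $O(k)$. This completes the proof of Theorem 4. □

## 7. Conclusions

We have determined the worst-case regret of prefetching, up to a constant factor, for every sequence of preemption times and every alphabet at least twice as large as the largest window. The answer depends only on how many windows fall in each dyadic range. The arrangement of the windows in time, and advance knowledge of them, affect it by at most a constant factor. In particular, learning an order of $k$ pages under adversarial preemption has the same order of regret as learning a set of $k$ pages.

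Our implementation spends polylogarithmic time for each of the $k$ positions, whereas the pure prefetcher of [15] spends constant time per page. It remains open whether optimal regret can be attained in $O(k_t)$ time at step $t$. It would also be interesting to treat caches that retain pages between requests, where prediction interacts with the replacement policy.

## Appendix A. Nonoptimal approaches

### A.1. Prefetchers that ignore the windows

Let pages 0 and 1 be requested according to fair coin flips. In the first scenario, page 0 always has window 1 and page 1 always has window 2. In the second, the roles are exchanged. In each scenario, some fixed order never faults.

A prefetcher that looks only at past pages behaves identically in the two scenarios. At each step, the requested page fails to be first in its list with probability at least $1/2$, and every such failure is a fault in at least one scenario. Its expected regret in one of them is at least $n/4$. This applies in particular to truncations of the prefetchers of [15].

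### A.2. Methods that treat prefixes and suffixes alike

Suppose a request names a page and either a prefix or a suffix of $\{1,\dots,k\}$, and is a hit if the page's position lies in that set. Let $q=2^\ell\ge2$, $k=q^2\le\alpha$, and $m=k/4$. Let $n=m\ell w$ with $w$ odd. We show that every online algorithm has regret $\Omega(\sqrt{kn\log k})$ on some sequence.

Divide the positions into $q$ consecutive groups of size $q$. Each of $m$ pages receives $\ell$ phases of $w$ requests. The page has a current interval, initially $\{1,\dots,k\}$. In a phase, let $y$ be the last position in the left half of that interval. Each request names $\{1,\dots,y\}$ or $\{y+1,\dots,k\}$ according to a fair coin. The interval is then replaced by its half on the majority side. Any online algorithm has at most $n/2$ hits in expectation.

The final intervals are independent, uniformly random groups. By symmetry, they are independent of the majority margins. Place each page in its final group, unless more than $q$ pages end in that group. Place the remaining requested pages in any free positions up to $k$, and fill the gaps with unrequested pages. By Markov's inequality, a given page is excluded from its group by this rule with probability at most $(m-1)/q^2<1/4$.

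In a phase with margin $\Delta$, a page placed in its group has $(w+\Delta)/2$ hits, and any other page has at least $(w-\Delta)/2$. The expected number of hits of this order exceeds $n/2$ by at least

$$\tfrac14m\ell\,\mathbf E\Delta=\Omega(m\ell\sqrt w)=\Omega\big(\sqrt{kn\log k}\big).$$
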